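# The Price of Short-Lived Pseudonyms: Counting Bots of Comparable Influence in Fringe Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Social bots can be found by comparing the users' initial opinions with the public average opinion over many issues. This requires recognizing each user from one issue to the next, which fringe networks need not allow. In this letter, we ask what can still be learned when all pseudonyms are reshuffled every $L$ issues. We consider a noisy DeGroot model with independent uniform $\pm1$ initial opinions, in which only averages are observed after time zero. Each bot has influence between $1/K$ and $\kappa/K$, with $\kappa>1$ fixed, and the network size is at least $K\log^4K$ and at most polynomial in $K$. Let $L\le K^\alpha$ with $\alpha<1$ fixed, and let $1/(3K)\le\varepsilon\to0$. We prove that the worst-case number of issues needed to count the bots within $\varepsilon K$ is
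$$(K/L)^{(1+o(1))\log(1/\varepsilon)/\log R},\qquad R=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The lifetime at which exact counting becomes possible with polynomially many issues is $L=K$, up to logarithmic factors. The lower bounds hold even without noise and with an unlimited time horizon.

**Index Terms**—Identification, network analysis and control, opinion dynamics, sample complexity.

## I. INTRODUCTION

A moderator who watches a fringe social network would like to know which accounts are bots. When accounts are disposable, the answer expires quickly, since the same bots soon return under other names. Two questions keep their meaning: how many bots there are, and how the influence is divided among them.

Ravazzi, Malandrino and Dabbene [1] proposed a detector that needs no knowledge of the social graph. On each issue, the long-run average opinion is a weighted mean of the initial opinions of the bots. Each issue therefore gives one linear measurement of a sparse vector, and about $k\log(n/k)$ issues identify $k$ bots among $n$ users.

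### A. Anonymity in Fringe Networks

The authors of [1] list temporary usernames among the defining features of fringe networks. However, a column of their measurement matrix collects the opinions of one user on all the issues. The method thus needs names that last for the whole experiment.

Suppose instead that names last for $L$ issues. The moderator then obtains many short experiments, each with its own unknown labelling of the users. We ask how many issues are needed to make up for the missing labels, and how this number depends on $L$.

### B. Literature Review and Main Contribution

The identification methods for networks with stubborn agents in [1]–[3] use persistent labels. Unlabeled sensing [4] permutes the measurements, whereas here the coordinates of the unknown vector are permuted, afresh in each batch.

The closest results concern symmetric properties of regression vectors. Chen, De and Servedio [5] test $k$-sparsity from the cumulants of the responses, which require no labels. For $\pm1$ designs they use roughly $(k/\varepsilon)^{O(k)}$ samples, without assuming comparable coefficients, and their lower bounds concern other designs. Carpentier and Verzelen [6] test sparsity from one labelled Gaussian sample. Fan, Shen, Wang and Wu [7] estimate the law of i.i.d. coefficients through its moments, with a lower bound that uses Gaussian noise. Han and Niles-Weed [8] compare permutation mixtures with product laws when each coordinate is observed through its own channel. To our knowledge, the dependence on the lifetime of the labels has not been studied.

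Under the assumptions of Section II, we show that each further power sum of the influence vector costs a factor $K/L$ in the number of issues, up to logarithms. This gives the sharp exponent for counting the bots, and the order of the exponent for estimating their sorted influences.

Several ingredients are known:

- Power sums are obtained from cumulants in [5].
- Polynomial approximation paired with moment matching goes back to [9]. Our use of Chebyshev polynomials follows the support-size estimator of Wu and Yang [10].
- Integer-valued moment matching appears in [11], and recovery of a sorted vector from moments in [12].
- Our smoothing step adapts the entropy count for coin weighing [13] and the extraction of a smooth component used for local limit theorems [14].

The main new step is Theorem 2. It compares two *fixed* networks with *no* observation noise, given the whole measurement matrix, for batches almost as long as the sparsity.

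## II. MODELING OPINION FORMATION UNDER CHANGING PSEUDONYMS

### A. Opinion Dynamics Model on a Single Issue

We use the dynamics of [1]. There are $n$ agents, $k$ of which are bots. The latent opinions $x(t)$ and the expressed opinions $y(t)$ lie in $[-1,1]^n$ and satisfy
$$x(t+1)=(Q-\operatorname{diag}Q)\,y(t)+(\operatorname{diag}Q)\,x(t),\qquad Q=\begin{pmatrix}Q^{11}&Q^{12}\\0&I\end{pmatrix}.\tag{1}$$
The matrix $Q$ is row-stochastic and unknown, and its second block corresponds to the bots.

**Assumption 1 (Network Topology):** An integer $\tau\ge1$ with $\|(Q^{11})^\tau\|_\infty\le1/2$ is known.

Such an integer exists whenever every regular agent has a path to a bot.

**Assumption 2 (Opinions):** The vector $x(0)=y(0)$ is uniform on $\{\pm1\}^n$. For $t\ge1$, the conditional mean of $y(t)$ given the past is $x(t)$. Different issues are independent runs of (1) on the same network.

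### B. Assessing the Impact of Bots

Let $V=\lim_tQ^t$. The influence centrality $\gamma=V^\top\mathbf 1/n$ is a probability vector supported on the bots. Given $y(0)$, the mean of the average opinion $\beta(t)=\mathbf 1^\top y(t)/n$ converges to $b=\gamma^\top y(0)$.

**Assumption 3 (Comparable Influence):** For a known integer $K$ and fixed constants $\kappa>1$ and $a>1$, every bot $s$ satisfies $1/K\le\gamma_s\le\kappa/K$, and $K\log^4K\le n\le K^a$.

In particular, $K/\kappa\le k\le K$. We write $\gamma^\downarrow$ for the decreasing rearrangement of $\gamma$, and we define the power sums $p_j=\sum_v(K\gamma_v)^j$.

**Example 1:** In a *star forest*, each regular agent gives weight one to a single bot. A star of $w$ agents, including its bot, gives that bot influence $w/n$. All opinions remain in $\{\pm1\}$, so there is no noise, and $\beta(t)=b$ for every $t\ge1$. Assumption 1 holds for every $\tau$.

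### C. Observation Model

**Assumption 4 (Pseudonyms and Sampling):** Issues are grouped in *epochs* of $L$ issues. In each epoch the agents are named by an independent, uniform, hidden permutation. On each issue the observer sees $y(0)$ under the current names. At each $t\ge1$, it sees $\beta(t)$ with probability $\rho>0$, independently of everything else.

Let $m_{\rm count}(\varepsilon)$ be the least number of issues, a positive multiple of $L$, from which some estimator achieves $|\hat k-k|\le\varepsilon K$ with probability at least $2/3$ in every system satisfying Assumptions 1–4. The time horizon is unrestricted. Exact counting corresponds to $\varepsilon=1/(3K)$. We define $m_{\rm impact}(\varepsilon)$ in the same way for the requirement $\|\hat\gamma^\downarrow-\gamma^\downarrow\|_1\le\varepsilon$.

Throughout, $K$ is sufficiently large and logarithms are natural. The letter $C$ denotes constants that depend only on $\kappa$, $a$ and, where it appears, $C_0$.

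## III. COUNTING THE BOTS AND ESTIMATING THEIR IMPACT

### A. Estimation via Power Sums

*1) Estimation of the Average Opinion:* Fix a degree $D$. On each issue, put $t_0=0$ and let $t_i$ be the first time later than $t_{i-1}+\tau\lceil\log^3K\rceil$ at which $\beta$ is observed. Split $\beta(t_1),\dots,\beta(t_{DK})$ into $D$ consecutive runs of length $K$, with averages $\hat b_1,\dots,\hat b_D$. The expected horizon is $DK(\tau\lceil\log^3K\rceil+1/\rho)$.

**Proposition 1:** Under Assumptions 1–4, there are variables $\tilde b_i$ with $|\tilde b_i-\hat b_i|\le2^{1-\log^3K}$ such that
$$\mathbb E[\tilde b_i\mid y(0),\tilde b_1,\dots,\tilde b_{i-1}]=b,\qquad \mathbb E\,e^{\lambda\tilde b_i}\le e^{\kappa\lambda^2/K}\quad(\lambda\in\mathbb R).$$

*2) Power Sums When $L\ge D$:* For agent $v$ and issue $\ell$ of an epoch, put $Y_{v\ell}=Ky_v(\ell,0)\hat b_1(\ell)$. Let $\hat p_j$ be the average over the epochs of
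$$U_j=\sum_v\binom Lj^{-1}\sum_{|I|=j}\ \prod_{\ell\in I}Y_{v\ell},\tag{2}$$
where $I$ ranges over sets of issues of the epoch. This statistic is invariant under renaming, so the observer can compute it.

*3) Power Sums When $L<D$:* Put $Z=\sqrt n\,\beta(0)$, $\Phi(u)=\mathbb E\,e^{u\sqrt Kb}$ and $\Psi(u)=\mathbb E\,Ze^{u\sqrt Kb}$. Write $\tanh u=\sum_{j\text{ odd}}g_ju^j$. Independence of the initial opinions gives
$$\begin{aligned}\frac{\Psi}{\Phi}&=\frac1{\sqrt n}\sum_v\tanh(u\sqrt K\gamma_v)=\sum_{j\text{ odd}}\frac{g_j\,p_j}{\sqrt n\,K^{j/2}}\,u^j,\\ \frac{\Phi'}{\Phi}&=\sum_v\sqrt K\gamma_v\tanh(u\sqrt K\gamma_v)=\sum_{j\text{ odd}}\frac{g_j\,p_{j+1}}{K^{(j+1)/2}}\,u^j.\end{aligned}\tag{3}$$
For $0\le j\le D$, estimate the $j$th Taylor coefficients of $\Phi$ and $\Psi$ by the averages over the issues of
$$K^{j/2}\,\hat b_1\cdots\hat b_j/j!\qquad\text{and}\qquad ZK^{j/2}\,\hat b_1\cdots\hat b_j/j!.\tag{4}$$
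Then divide the estimated series and read $\hat p_1,\dots,\hat p_D$ from (3).

### B. Chebyshev Bot Counting

Let $T_D$ be the Chebyshev polynomial of degree $D$, and let $R=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

> **Algorithm 1: Chebyshev Bot Counting**
>
> 1. Set $D=\lceil\log(4/\varepsilon)/\log R\rceil$ and compute $\hat p_1,\dots,\hat p_D$.
> 2. Expand $P(u)=1-T_D\big(\frac{\kappa+1-2u}{\kappa-1}\big)\big/T_D\big(\frac{\kappa+1}{\kappa-1}\big)=\sum_{j=1}^DP_ju^j$.
> 3. Return $\hat k=\sum_jP_j\hat p_j$.

## IV. THEORETICAL ANALYSIS OF PERFORMANCE

All results in this section hold under Assumptions 1–4, and Theorems 1–4 also assume $1\le L\le K$. The proofs are in the Appendix. We put
$$\Lambda=\frac{K}{L\log^{33}K},\qquad \kappa_D=\kappa-\frac{\kappa-1}{2D}.$$

**Theorem 1:** Fix $C_0\ge1$ and let $1\le D\le C_0\log K$. From at least $K^C(DK/L)^D$ issues, we have $\max_{j\le D}|\hat p_j-p_j|\le K^{-C_0}$ with probability at least $2/3$.

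The converse says that going beyond the first $D$ power sums can be comparably expensive.

**Theorem 2:** Fix $C_0\ge1$. Let $D,M,W$ be integers with $1\le D\le C_0\log K$ and $1\le M<W\le\min\{\kappa_DM,\,C_0D^2\}$. Let $c_M,\dots,c_W$ be integers with
$$\sum_wc_ww^j=0\quad(1\le j\le D),\qquad\sum_w|c_w|\le\frac K{4\kappa},\tag{5}$$
and put $h=\lceil n/(KM)\rceil$. There are two star forests satisfying Assumption 3 such that:

1. the second is obtained from the first by changing the number of stars of size $hw$ by $c_w$, for each $w$;
2. any test that identifies each of them with probability at least $2/3$ needs at least $K^{-3}\Lambda^{D+1}$ issues.

**Theorem 3 (Number of Bots):** Let $1/(3K)\le\varepsilon\le1$ and $d=\log(1/\varepsilon)/\log R$. Then
$$K^{-C}\left(\frac K{L\log^{33}K}\right)^{d}\le m_{\rm count}(\varepsilon)\le K^C\left(\frac{K\log K}L\right)^{d},$$
and Algorithm 1 attains the upper bound.

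**Theorem 4 (Impact of Bots):** If $1/\log K\le\varepsilon\le1$, then
$$K^{-C}\Lambda^{1/(C\varepsilon)}\le m_{\rm impact}(\varepsilon)\le K^C\left(\frac{K\log K}{L}\right)^{C/\varepsilon}.$$

**Corollary 1 (Lifetime of Pseudonyms):**

1. If $L\le K^\alpha$ with $\alpha<1$ fixed and $1/(3K)\le\varepsilon\to0$, then $m_{\rm count}(\varepsilon)=(K/L)^{(1+o(1))d}$. In particular, the number of issues needed for exact counting is
$$\exp\left((1+o(1))\frac{\log K\,\log(K/L)}{\log R}\right).$$
2. If $L\le K/\log^{34}K$, exact counting needs $K^{\Omega(\log\log K)}$ issues.
3. If $L\ge CK\log n$, one epoch suffices for exact counting.

The third statement is the regime of [1] and is included for comparison.

## V. NUMERICAL ILLUSTRATION

The values below are computed from the formulas, without simulation.

### A. Example (Continued)

Take $n=22$ and the star forests with sizes $(4,7,11)$ and $(1,2,9,10)$. One has three bots and the other has four. Yet in both, the sums of the first three powers of the sizes are $22$, $186$ and $1738$.

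The mixed moments of order at most three of a randomly permuted vector depend only on these sums. Hence, given the observed initial opinions, the averages in an epoch have the same joint moments up to order three in both forests, for every $L$. The fourth moments of $nb$ are $69192$ and $70632$, a difference of about 2%.

### B. Size of the Exponent

| $\kappa$ | $R$ | $d$ for $\varepsilon=0.01$ | Limit of $\log m_{\rm count}/\log^2K$ for exact counting, $L=1$ | Same limit, $L=\sqrt K$ |
|---|---|---|---|---|
| 2 | 5.83 | 2.61 | 0.567 | 0.284 |
| 4 | 3 | 4.19 | 0.910 | 0.455 |
| 9 | 2 | 6.64 | 1.443 | 0.721 |

## VI. CONCLUSION

We have determined how the lifetime of pseudonyms governs the cost of counting bots of comparable influence. If names last for at most $K^\alpha$ issues, with $\alpha<1$, no polynomial number of issues guarantees an error $o(K)$. If they last for $CK\log n$ issues, one epoch gives the exact count.

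The bounds are asymptotic and worst-case, so particular networks may be easier. We have not optimized the powers of $\log K$. The lower bounds also use two features of Assumption 4: all names change together, and only averages are seen after time zero. Staggered name changes and access to later individual posts are left open.

## APPENDIX

### Proof of Proposition 1

Condition on the sampling times, and let $\mathcal G_i$ be the history of the issue up to $y(t_i)$. By (1) and Assumption 2,
$$\mathbb E[\beta(t_i)\mid\mathcal G_{i-1}]=\tfrac1n\mathbf 1^\top Q^{\,t_i-t_{i-1}-1}x(t_{i-1}+1).$$
We have $\|Q^s-V\|_\infty\le2\|(Q^{11})^s\|_\infty$, and $\mathbf 1^\top Vx(t)/n=b$ for all $t$. So this conditional mean is within $2^{1-\log^3K}$ of $b$.

Replace each $\beta(t_i)$ by $b+\beta(t_i)-\mathbb E[\beta(t_i)\mid\mathcal G_{i-1}]$, and let $\tilde b_1,\dots,\tilde b_D$ be the resulting averages. Each $\tilde b_i-b$ is an average of $K$ martingale differences with conditional range at most $2$. This gives the conditional mean, and Hoeffding's lemma gives $\mathbb E[e^{\lambda(\tilde b_i-b)}\mid y(0)]\le e^{\lambda^2/(2K)}$. Finally, $\mathbb Ee^{\lambda b}\le e^{\kappa\lambda^2/(2K)}$ because $\sum_v\gamma_v^2\le\kappa/K$. ∎

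### Proof of Theorem 1

Replacing $\hat b_i$ by $\tilde b_i$ changes (2) and (4) by at most $e^{O(\log^2K)}2^{-\log^3K}$. All later amplification factors are $e^{O(\log^2K)}$, so we may make this replacement. Let $m$ be the number of issues.

*Case $L\ge D$.* For fixed $v$, the $Y_{v\ell}$ are independent, with mean $K\gamma_v\le\kappa$ and second moment at most $2\kappa K$. Thus $\mathbb EU_j=p_j$. Let $I,I'$ be independent uniform $j$-subsets of the epoch. The $v$th term of (2) has second moment at most
$$\kappa^{2j}\,\mathbb E(2K)^{|I\cap I'|}\le\kappa^{2j}\,\mathbb E\prod_{\ell\in I}\big(1+2K\mathbf 1_{\ell\in I'}\big)\le\kappa^{2j}(1+2Kj/L)^j,$$
since $I'$ contains $i$ given issues with probability at most $(j/L)^i$. Hence $\mathbb EU_j^2\le n^2(3\kappa^2DK/L)^D\le K^C(DK/L)^D$. Chebyshev's inequality over the $m/L$ epochs and a union bound over $j$ give the claim.

*Case $L<D$.* By Proposition 1, the variables (4) are unbiased. By Hölder's inequality and the sub-Gaussian moment bounds, their second moments are at most $(C(j+1))^{j+1}/(j!)^2$, which is bounded in $j$. So the true coefficients are bounded, and with probability at least $2/3$ all their estimates have error at most $C\sqrt{D/m}\le1$.

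Truncate all series at degree $D$. On a disc of small constant radius, both $\Phi$ and its estimate have modulus at least $1/2$. By Cauchy's estimates, the required coefficients of the quotients in (3) have error at most $C^D\sqrt{D/m}$. The partial fraction expansion of $\tanh$ gives $|g_j|\ge(2/\pi)^{j+1}$ for odd $j$. Therefore
$$\max_{j\le D}|\hat p_j-p_j|\le K^{C+D/2}m^{-1/2}.$$
Since $K^D\le(DK/L)^D$, the claim follows. ∎

### Proof of Theorem 2

We may assume $\Lambda^{D+1}>K^3$, since otherwise the bound is trivial. Put
$$s=W+D,\qquad J=sW=O(\log^4K),\qquad q=\lceil\log^5K\rceil,\qquad B=\left\lfloor\frac K{8\kappa Jq}\right\rfloor.$$

**Step 1: The two forests.** Say that a star of size $hw$ has *type* $w$. For $M\le w\le W$,
$$n/K\le hw\le\kappa_D(n/K+M)\le\kappa n/K,$$
because $n/K\ge\log^4K$ and $DM=O(\log^3K)$. Each forest has three parts.

- The *pool* has $c_w^-$ stars of type $w$ in the first forest and $c_w^+$ in the second, where $c=c^+-c^-$ is the decomposition into positive and negative parts. By (5), the two pools contain the same number of agents, at most $n/4$.
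- There are $JqB$ *pairs*, each made of a star of type $M$ and a star of type $M+1$. They contain at most $n/4$ agents. We arrange them in $J$ *groups*, each made of $q$ *blocks* of $B$ pairs.
- The remaining $n'\ge n/2$ agents form $\lfloor n'/\lceil n/K\rceil\rfloor$ *filler* stars of nearly equal size, identical in the two forests. These sizes lie between $n/K$ and $(1+o(1))n/K$.

Both forests satisfy Assumption 3.

**Step 2: One epoch.** Let $z_v\in\{0,1\}^L$ record the issues on which the name $v$ has initial opinion $+1$. These vectors are independent and uniform, and they are independent of the naming.

Give the observer the name of each filler bot and the two names of the bots in each pair, without saying which is which. This side information, together with the $z_v$, has the same law in both forests, and we condition on it. Let $\Omega$ be the set of the other names, so that $|\Omega|\ge n-K$.

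After rescaling and subtracting known terms, the observed averages reduce to
$$\sum_{v\in\Omega}\omega_vz_v+\sum_i\eta_iu_i\in\mathbb Z^L.\tag{6}$$
Here $u_i$ is the difference of the two vectors $z_v$ of pair $i$, and the $\eta_i$ are independent fair bits. Independently, $\omega$ places the types of the pool bots at distinct uniform positions of $\Omega$ and is zero elsewhere.

Let $\nu$ be the conditional law of $\sum_i\eta_iu_i$, and let $S_z$ denote translation by $z$. Write $S_v=S_{z_v}$ and $S^\omega=\prod_vS_v^{\omega_v}$. For a pool with counts $N=(N_M,\dots,N_W)$, the conditional law of (6) is
$$F(N)=\mathbb E_\omega[S^\omega]\,\nu.$$
We use this formula for all nonnegative integer vectors with $|N|:=\sum_wN_w\le K+s$. Our aim is to compare $F(c^-)$ with $F(c^+)$.

For functions on $\mathbb Z^L$ that depend on the conditioning, write $f\preceq g$ if $f\le g+\mathcal E$ pointwise, where $\mathcal E\ge0$ has expected total mass at most $2^{-q}e^{O(\log^4K)}$. All such bounds below are uniform. They survive translation, averaging, and nonnegative combinations of total weight $e^{O(\log^4K)}$.

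**Step 3: The pairs act as smooth noise.** Let $\nu_0$ be the conditional law of the sum $\sum_{i\le B}\eta_iu_i$ over one block, and put $\varphi(z)=\mathbb E\|(S_z-1)\nu_0\|_1$.

Add an independent term $\eta_{B+1}u_{B+1}$ of the same kind. The new sum $\Sigma$ takes at most $(2B+3)^L$ values. Since the bits are independent, the conditional mutual informations satisfy
$$\sum_{i\le B+1}I(\eta_i;\Sigma\mid u)\le I(\eta;\Sigma\mid u)\le L\log(2B+3).$$
The terms on the left are equal. By Pinsker's inequality, the last one is at least $\frac18\mathbb E\|(S_{u_{B+1}}-1)\nu_0\|_1^2$. Hence
$$\mathbb E\varphi(u_{B+1})\le\sigma/2,\qquad\sigma:=\sqrt{32L\log(2B+3)/B}.$$

The function $\varphi$ is subadditive and invariant under sign changes of coordinates. Let $u'$ be the coordinatewise absolute value of $u_{B+1}$. For fixed $z\in\{0,1\}^L$, both $u'$ and the absolute value of $z-u'$ are uniform on $\{0,1\}^L$. Therefore
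$$\varphi(z)\le\mathbb E\varphi(u')+\mathbb E\varphi(z-u')\le\sigma.$$

We now turn this into a pointwise bound. Put $H=\lfloor1/(4\sigma)\rfloor$, $\theta=q/H$ and $\delta=2\theta J$. Since $\Lambda>1$ and $\sigma\le C\log^5K\sqrt{L/K}$, we have
$$\delta\le C\log^{14}K\sqrt{L/K}\le1/6.\tag{7}$$

Fix $z\in\{0,1\}^L\setminus\{0\}$ and let $\mu=\min_{|i|\le H}S_{iz}\nu_0$. By telescoping, $\mu$ has expected mass at least $1-2H\sigma\ge1/2$. Let $\lambda$ be the probability measure on $\{iz:|i|\le H\}$ with weights proportional to $e^{-\theta|i|}$. Each $S_{iz}\mu$ with $|i|\le H$ is at most $\nu_0$. So $\nu_0=\lambda*\mu+\nu_0'$, where $\nu_0'\ge0$ has expected mass at most $1/2$.

The $q$ blocks of a group are independent. The law of their total therefore has the form $\bar\nu=\lambda*\bar\mu+\bar\nu'$, where $\bar\mu,\bar\nu'\ge0$ and $\bar\nu'$ has expected mass at most $2^{-q}$. Moreover, $|(S_z-1)\lambda|\le2\theta\lambda$ except at two boundary points, where the left side is at most $e^{-q}$. Thus
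$$|(S_z-1)\bar\nu|\preceq2\theta\bar\nu,$$
and this is trivially true for $z=0$.

Given $j\le J$ directions $z^1,\dots,z^j\in\{0,1\}^L$, apply each difference to a different group. Each factor $|(S_z-1)\bar\nu|$ has mass at most $2$. Replacing these factors one at a time by their minima with $2\theta\bar\nu$ multiplies each error by at most $2^J$. We obtain
$$\Big|\prod_{i\le j}(S_{z^i}-1)\,\nu\Big|\preceq(2\theta)^j\nu.\tag{8}$$
The vectors $z_v$ with $v\in\Omega$ are independent of the $u_i$, so (8) also applies to these directions.

**Step 4: Small changes of the pool.** Let $N,e\ge0$ be integer vectors with $|N|\le K$ and $|e|\le s$. List the types counted by $e$ as $w_1,\dots,w_s$, padding with zeros. Let $\omega$ be the random placement of $N$, and let $v_1,\dots,v_s$ be distinct uniform positions of $\Omega$ where $\omega$ vanishes. Averaging over these choices only,
$$F(N+e)=\mathbb E\Big[S^\omega\prod_iS_{v_i}^{w_i}\Big]\nu=\sum_{\alpha\in\mathbb Z_{\ge0}^s}F_\alpha\prod_i\binom{w_i}{\alpha_i},\tag{9}$$
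where $F_\alpha=\mathbb E[S^\omega\prod_i(S_{v_i}-1)^{\alpha_i}]\nu$.

The function $F_\alpha$ does not depend on $e$ and is symmetric in $\alpha$, and $F_0=F(N)$. Only terms with $|\alpha|\le J$ occur in (9), and for these (8) gives $|F_\alpha|\preceq(2\theta)^{|\alpha|}F(N)$. The coefficients with $|\alpha|=j$ sum to $\binom{\sum_iw_i}{j}\le J^j$, and all coefficients sum to at most $2^J$.

The terms with $|\alpha|\le D$ form a symmetric polynomial of degree at most $D$ in $w_1,\dots,w_s$. It is therefore a polynomial of degree at most $D$ in the sums $\sum_iw_i^j=\sum_we_ww^j$, $1\le j\le D$. Denote it by $\Pi_N(e)$, now defined for real $e$. By (5),
$$\Pi_N(e+tc)=\Pi_N(e)\qquad(t\in\mathbb R).\tag{10}$$
Summing geometric series in (9) gives
$$|F(N+e)-F(N)|\preceq2\delta F(N),\qquad|F(N+e)-\Pi_N(e)|\preceq2\delta^{D+1}F(N).\tag{11}$$

For $|e|\le D$, inclusion–exclusion in (9) shows that the mixed forward difference $\Delta^eF(N)$ equals $\mathbb E[S^\omega\prod_{i\le|e|}(S_{v_i}^{w_i}-1)]\nu$. The same expansion gives
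$$|\Delta^eF(N)|\preceq\big((1+2\theta)^W-1\big)^{|e|}F(N)\le(4\theta W)^{|e|}F(N).\tag{12}$$

**Step 5: Fractional pools.** The vector $c$ may be far too large for (11), so we move along it in fractional steps. For a real vector $\xi\ge0$, define the Newton interpolant
$$G(\xi)=\sum_{|e|\le D}\Delta^eF(\lfloor\xi\rfloor)\prod_w\binom{\xi_w-\lfloor\xi_w\rfloor}{e_w}.$$
It equals $F$ at integer points. The formula reproduces polynomials of degree at most $D$. It is a combination of the values $F(\lfloor\xi\rfloor+e)$, $|e|\le D$, with total absolute weight at most $(2W+2)^D$.

There are at most $W^j$ indices with $|e|=j$, and $4\theta W^2\le2\delta\le1/3$. So (12) gives
$$|G(\xi)-F(\lfloor\xi\rfloor)|\preceq\tfrac12F(\lfloor\xi\rfloor).\tag{13}$$

Let $\xi_i=c^-+(i/K)c\ge0$ for $0\le i\le K$. Fix $i<K$, and let $N$ be the coordinatewise minimum of $\lfloor\xi_i\rfloor$ and $\lfloor\xi_{i+1}\rfloor$. These two vectors differ by at most one in each coordinate. Hence every value of $F$ used by $G(\xi_i)$ or $G(\xi_{i+1})$ has the form $F(N+e)$ with $e\ge0$ and $|e|\le s$. By (11) and polynomial reproduction,
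$$|G(\xi)-\Pi_N(\xi-N)|\preceq2(2W+2)^D\delta^{D+1}F(N)\qquad\text{for }\xi=\xi_i,\ \xi_{i+1}.$$
The two values of $\Pi_N$ coincide by (10). Also, (11) and (13) give $F(N)\preceq\frac32F(\lfloor\xi_i\rfloor)\preceq3G(\xi_i)$. Therefore
$$|G(\xi_{i+1})-G(\xi_i)|\preceq\zeta\,|G(\xi_i)|,\qquad\zeta:=12(2W+2)^D\delta^{D+1}.$$
By (7) and $W=O(\log^2K)$, we have $\zeta\le\Lambda^{-(D+1)/2}\le1/K$. Iterating over $i$ multiplies each error term by at most $(1+\zeta)^K\le3$ and yields
$$|F(c^+)-F(c^-)|\preceq\big((1+\zeta)^K-1\big)F(c^-)\le2K\zeta\,F(c^-).\tag{14}$$

**Step 6: Many epochs.** If nonnegative numbers satisfy $|f'-f|\le rf+\mathcal E$, then $(\sqrt{f'}-\sqrt f)^2\le4r^2f+2\mathcal E$. This follows by considering the cases $\mathcal E\le rf$ and $\mathcal E>rf$ separately.

Apply this to (14), sum over $\mathbb Z^L$, and average over the conditioning. The squared Hellinger distance $\sum(\sqrt{f'}-\sqrt f)^2$ between the two laws of an epoch is at most
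$$16K^2\zeta^2+2^{-q}e^{O(\log^4K)}\le17K^2\Lambda^{-(D+1)},$$
where we used $\Lambda^{D+1}=e^{O(\log^2K)}$.

This quantity is subadditive over independent epochs, and it bounds the squared total variation distance. A test with success probability $2/3$ requires total variation at least $1/3$. It therefore needs at least $\Lambda^{D+1}/(153K^2)\ge K^{-3}\Lambda^{D+1}$ epochs. ∎

### Proof of Theorem 3

We need a solution of (5) that changes the number of bots. Real solutions come from Chebyshev duality, as in [10]. To round them without losing the constant $R$, we use a theorem of Erdős and Szekeres [15]: the minimum of $\max_{|X|=1}\prod_{i\le r}|1-X^{j_i}|$ over positive integers $j_1,\dots,j_r$ is $e^{o(r)}$.

**Lemma 1:** For every $D\ge1$ there are integers $1\le M<W\le\min\{\kappa_DM,CD^2\}$ and integers $c_M,\dots,c_W$ with
$$\sum_wc_w=1,\qquad\sum_wc_ww^j=0\quad(1\le j\le D),\qquad\sum_w|c_w|\le CR^D.$$

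*Proof:* Fix a product $A_0(X)=\prod_{i\le r}(1-X^{j_i})$ of modulus at most $R^{r/2}$ on the unit circle, and a common multiple $j_0$ of its exponents. Let $D'+1$ be the least multiple of $r$ exceeding $D$, and put $A=A_0^{(D'+1)/r}$.

Then $(1-X)^{D+1}$ divides $A$, and $A$ divides $(1-X^{j_0})^{D'+1}$. Since $\deg A=O(D)$, Parseval's identity bounds the sum of the absolute coefficients of $A$ by $C\sqrt DR^{D/2}$.

Put $M_0=\lceil8D'^2/(\kappa-1)\rceil$. The interval $\mathcal I=[M_0,\kappa_DM_0]$ has length at least $4D'^2$. For a polynomial $f$ of degree at most $D'$, Markov's derivative inequality gives $\max_{\mathcal I}|f'|\le\frac12\max_{\mathcal I}|f|$. Hence $\max_{\mathcal I}|f|\le2\max_{\mathcal I\cap\mathbb Z}|f|$. The extremal property of Chebyshev polynomials and $\kappa-\kappa_D=O(1/D)$ now give
$$|f(0)|\le T_{D'}\Big(\frac{\kappa_D+1}{\kappa_D-1}\Big)\max_{\mathcal I}|f|\le CR^D\max_{\mathcal I\cap\mathbb Z}|f|.$$
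By duality, there are reals $\lambda_i$, $i\in\mathcal I\cap\mathbb Z$, with $\sum|\lambda_i|\le CR^D$ and $f(0)=\sum\lambda_if(i)$ for all such $f$.

It follows that $-1+\sum_i\lambda_iX^{j_0i}$ is divisible by $(1-X^{j_0})^{D'+1}$. So it equals $A\Gamma$ for a real polynomial $\Gamma$. Put $M=j_0M_0$ and $W=\lfloor\kappa_DM\rfloor$. Below degree $M$, the coefficients of $\Gamma$ are those of the series $-1/A$, and hence are integers. Round the other coefficients to nearest integers, obtaining $\tilde\Gamma$. Then
$$A\tilde\Gamma=-1+\sum_{w=M}^Wc_wX^w$$
has integer coefficients and is divisible by $(1-X)^{D+1}$. This gives the stated identities. Rounding adds at most $CW\sqrt DR^{D/2}\le CR^D$ to the sum of the absolute coefficients. ∎

*Lower bound.* Multiply the vector of Lemma 1 by $t=\lfloor2\varepsilon K\rfloor+1\le5\varepsilon K$. Condition (5) then holds for $D=\lfloor d-C_1\rfloor$, where $C_1$ is a large constant. If $D<1$ or $\Lambda\le1$, the claimed bound is trivial.

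Otherwise, Theorem 2 gives two forests whose numbers of bots differ by $t>2\varepsilon K$. An estimator with error at most $\varepsilon K$ distinguishes them. Since $\Lambda\le K$,
$$m_{\rm count}(\varepsilon)\ge K^{-3}\Lambda^{D+1}\ge K^{-3-C_1}\Lambda^d.$$

*Upper bound.* In Algorithm 1, we have $P(0)=0$ and $T_D(\frac{\kappa+1}{\kappa-1})\ge R^D/2$. So $|P-1|\le\varepsilon/2$ on $[1,\kappa]$, and
$$\Big|\sum_jP_jp_j-k\Big|=\Big|\sum_{s\text{ bot}}\big(P(K\gamma_s)-1\big)\Big|\le\varepsilon K/2.$$
The polynomial $1-P$ has constant term one and all its roots in $[1,\kappa]$, so $\sum_j|P_j|\le2^D$. For large $C_0$, Theorem 1 bounds the remaining error by $2^DK^{-C_0}\le1/6\le\varepsilon K/2$. Finally, $D\le d+C$ and $D\le C\log K$ give $(DK/L)^D\le K^C(K\log K/L)^d$. ∎

### Proof of Theorem 4

For nonnegative vectors $\gamma,\gamma'$ of equal length,
$$\|\gamma^\downarrow-\gamma'^\downarrow\|_1=\int_0^\infty\big|\#\{v:\gamma_v>u\}-\#\{v:\gamma'_v>u\}\big|\,du.\tag{15}$$

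*Lower bound.* Put $D=\lfloor1/(C_1\varepsilon)\rfloor$ with $C_1$ large. We may assume $D\ge1$ and $\Lambda>1$. Let $M=\lceil2(D+1)/(\kappa-1)\rceil$, $W=M+D+1$ and
$$\sum_wc_wX^w=tX^M(1-X)^{D+1},\qquad t=\left\lfloor\frac K{4\kappa\,2^{D+1}}\right\rfloor\ge\frac K{8\kappa\,2^{D+1}}.$$
The hypotheses of Theorem 2 hold. The partial sums of $c$ are the coefficients of $tX^M(1-X)^D$. By (15), the sorted influence vectors of the two forests are at distance $t2^Dh/n\ge1/(16\kappa M)>2\varepsilon$. Theorem 2 gives the claim.

*Upper bound.* Apply Theorem 1 with $D=\lceil C_2/\varepsilon\rceil$. Return any $\hat\gamma\in[0,\kappa/K]^n$ with at most $K$ nonzero entries whose first $D$ power sums are within $K^{-C_0}$ of the estimates. With probability at least $2/3$, the vector $\gamma$ is itself a candidate.

By (15), there is a 1-Lipschitz function $f$ on $[0,\kappa]$ with $f(0)=0$ and
$$K\|\hat\gamma^\downarrow-\gamma^\downarrow\|_1=\sum_v\big(f(K\gamma_v)-f(K\hat\gamma_v)\big).$$
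By Jackson's theorem, $f$ is within $C/D$ of a polynomial of degree $D$ that vanishes at zero. This polynomial is bounded on $[0,1]$, so its absolute coefficients sum to at most $C^D$. The right side is therefore at most $2CK/D+2C^DK^{-C_0}$. This is at most $\varepsilon K$ if first $C_2$ and then $C_0$ are chosen large enough. ∎

### Proof of Corollary 1

In the first statement, $d\to\infty$ and $\log(K/L)\ge(1-\alpha)\log K$. The factors $K^{\pm C}$ and $(\log K)^{O(d)}$ in Theorem 3 are thus $(K/L)^{o(d)}$. In the second statement, $\Lambda\ge\log K$ and $d\ge\log K/\log R$.

For the third statement, use $\tilde b_1$ in place of $\hat b_1$. By Proposition 1, the variables $Y_{v\ell}-K\gamma_v$ are centered, independent over $\ell$, and sub-Gaussian with variance proxy $O(K)$. If $L\ge CK\log n$, then with probability at least $2/3$ their averages over the epoch are at most $1/3$ in absolute value for every $v$. The bots are then exactly the names with $L^{-1}\sum_\ell Y_{v\ell}>1/2$. ∎
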